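# Source estimation at a turning point: radiated waves and initial data for quasi-homogeneous equations in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of $\mathscr Lu=\Theta$ is observed in Gaussian white noise of intensity $\varepsilon$. The source $\Theta$ belongs to an anisotropic Hölder class and is to be estimated at a point where the coefficient of the highest space derivative vanishes. We consider quasi-homogeneous operators of any order and type in two variables, with coefficients depending on time only and with simple nonzero characteristic roots for $t\ne0$. The minimax exponent is found both for unknown side conditions and for a system initially at rest. The upper and lower bounds agree up to constants, except in explicit borderline cases, where they differ by a logarithmic factor. When the source is sufficiently smooth in time, the exponent can depend on the type of the equation, on a lower-order coefficient and on knowledge of the initial state. The optimal rate can also be unattainable from observations in a shrinking neighbourhood of the point.

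*Mathematics Subject Classification (2020):* 62G05, 62G20, 35R30, 35L80, 35M10

## 1. Introduction

The right-hand side of a differential equation is obtained from the solution by differentiation, so its recovery from inexact data is ill posed. Chow, Ibragimov and Khasminskii [2] treated this as a problem of nonparametric estimation; see [7] for related problems with unknown boundary or initial values. In their model a solution of $\mathscr Lu=\Theta$ is observed in white noise of intensity $\varepsilon$, and $\Theta$ is estimated at an interior point. We write all rates in the form

$$\varepsilon^{\kappa},\qquad \kappa=\frac1{1+\Gamma},$$

so that a smaller $\Gamma$ means a faster rate.

Let $\mathscr L$ have order $n$ in the variables $(t,x)$, and let $\Theta$ have smoothness $s$ in $t$ and $b$ in $x$. The kernel estimator of [2] achieves

$$\Gamma=\frac1{2s}+\frac1{2b}+\frac n{\min(s,b)}. \tag{1.1}$$

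This is optimal if the coefficients of $\partial_t^n$ and $\partial_x^n$ are nonzero at the point of estimation. The optimal rate is also found in [2] for operators, such as the heat operator, from which one of these derivatives is absent altogether. In all these cases the problem is local: a shrinking neighbourhood of the point suffices, and side conditions do not improve the rate. Moreover, (1.1) does not distinguish elliptic from hyperbolic equations.

We ask whether the problem remains local when the coefficient of $\partial_x^n$ vanishes only on a curve through the point. Consider, for instance, a substance released into a current that reverses its direction:

$$u_t+tu_x=\Theta(t,x). \tag{1.2}$$

While the current is slack, a narrow feature of the source leaves a deposit. The current then carries the deposit away, and it remains visible for a time of order one. A local estimator does not use this information.

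We determine the minimax exponent, for all $s,b>0$, for the quasi-homogeneous operators described in section two. It is given by a finite min–max formula involving the behaviour at infinity of the solutions of one ordinary differential equation. The following consequences concern estimation at the origin.

* For (1.2) with $s>1$ and $s\ge3b$, we have $\Gamma=1/b$, whereas (1.1) gives $3/(2b)+1/(2s)$. No estimator based on a shrinking neighbourhood attains the optimal rate. The same holds, on a small domain without side conditions, for every smooth transport equation on the line at a simple reversal of the velocity.
* For the Tricomi operator $\partial_t^2+t\partial_x^2$ without side conditions, with $s>3/2$ and $s\ge5b/3$, we have $\Gamma=2/b$. Again shrinking neighbourhoods do not suffice.
* For $\partial_t^2-t^2\partial_x^2+\lambda\partial_x$ with $\lambda\neq0$ and $s>\max\{1,2b,(1+|\lambda|)/2\}$, we have $\Gamma=7/(4b)$ if the initial state is unknown. If the system is initially at rest, then
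$$\Gamma=\max\Big\{\frac{7-|\lambda|}{4b},\ \frac7{4b+2-4b/s}\Big\}<\frac7{4b}. \tag{1.3}$$
For $\partial_t^2+t^2\partial_x^2+\lambda\partial_x$ we have $\Gamma=7/(4b)$ in both cases.

It is known that linear estimators are nearly minimax for linear functionals on convex symmetric classes [9], and that scaling often determines the rate [4]. Here the operator and the class scale differently. Degenerate designs and spatially inhomogeneous inverse problems in one dimension were studied by Gaïffas [6] and Pensky [12].

Among recent results, the closest in spirit is that of Liu, Chang and Hu [10] on smooth functionals in the Darcy problem. Their rate depends on the Hessian at a critical point, and their least favourable perturbations extend along flow lines. Doumèche [5] finds a dependence on type when the solution itself is estimated under an approximate equation with constant coefficients. These works do not cover our problem, for which I know of no bound better than (1.1).

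On the analytic side, the reduction of a quasi-homogeneous operator to an ordinary one goes back to Grushin [8]. Qi [13] discovered the $\lambda$-dependent loss of derivatives in the third example, and Amano and Nakamura [1] studied how waves pass through such degeneracies. Our frequency-by-frequency estimator is related to Donoho's vaguelettes [3].

Section two formulates the problem and section three contains three lemmas. The upper and lower bounds are Theorems 4.1 and 4.2, and Theorem 4.3 concerns locality. Section five treats the examples, and section six contains some final remarks.

## 2. Statement of problem

Let $n\ge1$ be an integer, let $q>1$, and let

$$\mathscr L=\sum_{j+l\le n}a_{jl}\,t^{ql+j-n}\,\partial_t^j\partial_x^l,\qquad a_{n0}=1. \tag{2.1}$$

The $a_{jl}$ are real constants which vanish unless $ql+j-n$ is a nonnegative integer. The operator is homogeneous of degree $n$ under $(t,x)\mapsto(rt,r^qx)$. We assume the following throughout.

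**Condition A.** For $t=\pm1$ the polynomial $\sum_{j+l=n}a_{jl}t^{(q-1)l}\tau^j$ has $n$ distinct nonzero complex roots.

Write these roots as $\tau=\pm qv$. A real $v$ corresponds to the characteristic $x=-v|t|^q$, $\pm t>0$. Put

$$m=n(q-1),\qquad Q=n+\frac{q+1}2,\qquad B=qb.$$

By Condition A, $a_{0n}\ne0$, so $m$ is a positive integer. The domain is $D=(-1,1)\times(-A,A)$, where $A>\max|v|$.

Write $s=J+\sigma$ with $J$ an integer and $0<\sigma\le1$. Let $[f]_s$ be the $\sigma$-Hölder seminorm of $f^{(J)}$, and define $[f]_b$ in the same way. The class $\Sigma$ consists of the continuous functions on $D$ such that

$$|\Theta|\le1,\qquad [\Theta(\cdot,x)]_s\le1,\qquad[\Theta(t,\cdot)]_b\le1. \tag{2.2}$$

Other positive bounds in (2.2) change only constants. We observe

$$V_\varepsilon(dt\,dx)=u\,dt\,dx+\varepsilon\,\mathbb W(dt\,dx)$$

on $D$, where $\mathbb W$ is Gaussian white noise. The real function $u$ belongs to one of the classes

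$$\mathcal U=\{u\in L_2(D):\mathscr Lu\in\Sigma\},\qquad \mathcal U_0=\{u\in\mathcal U: u=0\text{ for }t<-1/2\}.$$

Here $\mathscr Lu$ is a distribution. In $\mathcal U$ there are no side conditions, while in $\mathcal U_0$ the system is initially at rest. For either class the minimax risk is

$$R_\varepsilon=\inf_{\hat\Theta}\sup_u\big(E|\hat\Theta-\mathscr Lu(0,0)|^2\big)^{1/2}.$$

All assertions concern small $\varepsilon$, and $c,C$ denote positive constants independent of $\varepsilon$. The pairing $(\cdot,\cdot)$ is bilinear, and $\|\cdot\|$ is the $L_2$ norm.

As in [2], our estimators have the form $\hat\Theta=\int_D\mathscr L^*g\,dV_\varepsilon$ with $g\in C_c^\infty(D)$, where $\mathscr L^*$ is the formal adjoint. For $\mathcal U_0$ the function $g$ need not vanish near $t=-1$. The error of such an estimator is at most

$$|(\Theta,g)-\Theta(0,0)|+\varepsilon\|\mathscr L^*g\|_{L_2(D)}. \tag{2.3}$$

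For lower bounds, note that the Kullback–Leibler divergence between the laws for $u$ and for $0$ is $\|u\|^2/2\varepsilon^2$. The two-point inequality [14, Theorem 2.2] therefore gives, for any $u$ in the class,

$$\|u\|\le C\varepsilon\quad\Longrightarrow\quad R_\varepsilon\ge c\,|\mathscr Lu(0,0)|, \tag{2.4}$$

where $c$ depends only on $C$.

When $s\le B$, the method of [2] suffices.

**Proposition 2.1.** *If $s\le B$, then $R_\varepsilon\asymp\varepsilon^\kappa$ for both classes, with $\Gamma=(n+\frac12)/s+1/(2b)$.*

*Proof.* Put $h=\varepsilon^\kappa$, $\delta_1=h^{1/s}$ and $\delta_2=h^{1/b}$. In the variables $(t/\delta_1,x/\delta_2)$ the operator $\delta_1^n\mathscr L$ has the form (2.1) with coefficients $a_{jl}(\delta_1^q/\delta_2)^l$. These are bounded because $s\le B$.

A product kernel with bandwidths $\delta_1,\delta_2$ and enough vanishing moments makes (2.3) at most $Ch+C\varepsilon\delta_1^{-n}(\delta_1\delta_2)^{-1/2}\le Ch$. For the lower bound, take $\varphi\in C_c^\infty(\mathbb R^2)$ equal to $t^n/n!$ near the origin, and apply (2.4) to $u=ch\delta_1^n\varphi(t/\delta_1,x/\delta_2)$. □

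From now on $s>B$.

## 3. Preliminary results

For $\xi>0$,

$$\mathscr L\big(e^{ix\xi}U(\xi^{1/q}t)\big)=\xi^{n/q}e^{ix\xi}(PU)(\xi^{1/q}t),\qquad P=\sum a_{jl}\,i^ly^{ql+j-n}\partial_y^j. \tag{3.1}$$

Let $P^t$ be the formal transpose of $P$. A *symbol of order* $\omega$ is a smooth function whose $j$th derivative is $O(|y|^{\omega-j})$ at infinity for every $j$. Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$, and put $\chi_Y(y)=\chi(y/Y)$.

We use a classical theorem [15, Theorem 12.3]. Suppose that the matrix of a first-order linear system in $z$ is holomorphic at infinity and has distinct eigenvalues $\zeta_k$ there. Then, in a sector about the positive axis, the system has a basis of solutions $e^{\zeta_kz}z^{\rho_k}f_k(z)$. Each $f_k$ has an asymptotic series in $1/z$ that starts with an eigenvector and can be differentiated termwise.

With $z=|y|^q$, Condition A makes this theorem applicable to $PW=0$. On each half-line we obtain a basis of solutions

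$$W_k(y)\sim e^{iv_k|y|^q}|y|^{\tilde\mu_k}\big(1+O(|y|^{-q})\big),\qquad \mu_k:=\operatorname{Re}\tilde\mu_k,$$

in which the factor after the exponential is a symbol of order $\mu_k$. We call $W_k$ a *travelling wave* if $v_k$ is real and a *growing wave* if $\operatorname{Im}v_k<0$. The remaining basis solutions decay exponentially and are not counted as waves. Each wave belongs to one half-line, whose indicator is denoted by $1_k$.

Let $\mathcal W$ be the Wronskian matrix of one of these bases, and let $G_k$ be the entries of the last column of $\mathcal W^{-1}$. For every smooth $w$,

$$\frac d{dy}\Big(\mathcal W^{-1}(w,\dots,w^{(n-1)})^{\top}\Big)_k=G_k\,Pw. \tag{3.2}$$

Taking $w$ with compact support shows that $P^tG_k=0$. Divide the row of $j$th derivatives of $\mathcal W$ by $|y|^{(q-1)j}$, and its $k$th column by $e^{iv_k|y|^q}|y|^{\tilde\mu_k}$. The result is a matrix of symbols of order zero that converges to an invertible Vandermonde matrix. Hence

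$$e^{iv_k|y|^q}G_k\ \text{ is a symbol of order }q-1-m-\mu_k. \tag{3.3}$$

Let $\mathcal V$ be the finite-dimensional space of functions $U$ on $\mathbb R$ for which $PU$ is a polynomial of degree at most $J$.

**Lemma 3.1.** *There are linear functionals $\ell_k$ on $\mathcal V$, one for each wave, such that*

$$U=S+\sum_k\ell_k(U)W_k^\circ,\qquad W_k^\circ=1_k(1-\chi)W_k, \tag{3.4}$$

*where $S$ is a symbol of order $d-m$ whenever $\deg PU\le d$.*

*Proof.* Work on one half-line. The operator $P-a_{0n}i^ny^m$ raises the order of a symbol by at most $m-q$. Successive approximation and asymptotic summation therefore give a symbol $S_d$ of order $d-m$ such that $f=y^d-PS_d$ decreases rapidly with all derivatives.

Add $\sum W_k\int^yG_kf$ to $S_d$, where the sum is over the whole basis. Integrate from infinity for waves and from a finite point for decaying solutions. The correction decreases rapidly with all derivatives, and now $PS_d=y^d$.

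Every $U\in\mathcal V$ differs from the corresponding combination of the $S_d$ by a homogeneous solution. Expand this solution in the basis and absorb the decaying terms in $S$. □

We also put $\ell_j(U)=(PU)^{(j)}(0)$ for $0\le j\le J$. Let $I$ be the disjoint union of these *Taylor indices* and the waves. To each $k\in I$ we attach two numbers.

| $k$ | $\alpha_k$ | $\beta_k$ |
|---|---|---|
| Taylor index $j$ | $j-m+\frac12$ | $s-j$ |
| travelling wave | $\mu_k+\frac12$ | $q-m-\mu_k-(q-1)s$ |
| growing wave | $Q+s$ | $-1$ |

They control the noise and the bias incurred when $\ell_k$ is measured at distance $Y$ from the origin.

To make such a measurement, put $\mathcal A=P^t\partial_y^{J+1}$ and choose solutions of $\mathcal AH_k=0$ as follows.

* For a Taylor index, $H_j=(-1)^{j+1}y^{J-j}/(J-j)!$, and $1_j$ is the indicator of $y>0$.
* For a wave on $\pm y>0$, $H_k^{(J+1)}=\pm G_k$. If the wave is growing, we integrate from infinity, so that $H_k$ decreases rapidly on that half-line. If it is travelling, we choose $H_k$ so that
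$$e^{iv_k|y|^q}H_k\ \text{ is a symbol of order }-m-\mu_k-(q-1)J. \tag{3.5}$$

The last choice is possible by (3.3). Indeed, for real $v\neq0$, the product of $e^{-iv|y|^q}$ and a symbol has a primitive of the same form whose order is lower by $q-1$. To construct it, solve asymptotically and integrate the rapidly decreasing error from infinity.

For $Y\ge1$ define

$$\phi_{k,Y}=1_k\,\mathcal A(\chi_YH_k),\qquad H_{k,Y}=1_k(\chi_Y-\chi)H_k,\qquad K_j=1_j(\chi H_j)^{(J+1)}.$$

These are smooth functions with compact support, and $\phi_{k,Y}$ is supported in $Y/2\le|y|<Y$. They satisfy

$$\phi_{k,Y}-\phi_{k,1}=\mathcal AH_{k,Y},\qquad\phi_{j,1}=P^tK_j. \tag{3.6}$$

**Lemma 3.2.** (a) *For $k\in I$, $Y\ge1$ and $U\in\mathcal V$,*

$$(U,\phi_{k,Y})=\ell_k(U),\qquad\|\phi_{k,Y}\|\le CY^{-\alpha_k}.$$

*Moreover, the coefficients in a decomposition* (3.4) *are unique.*

(b) *If $\phi\in C_c^\infty(-1,1)$ annihilates $\mathcal V$, then $\phi=\mathcal AH$ for some $H\in C_c^\infty(-1,1)$.*

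*Proof.* The space $\mathcal V$ is the kernel of the transpose of $\mathcal A$. By (3.6), $(U,\phi_{k,Y})$ does not depend on $Y$. Integration by parts gives $(F,K_j)=F^{(j)}(0)$ for polynomials $F$ of degree at most $J$. This proves the identity for Taylor indices.

Let $k$ be a wave and $W_l$ a wave on the same half-line. Take a smooth $\vartheta$ supported in the part $|y|\ge Y/4$ of this half-line, and equal to $1$ on the part $|y|\ge Y/2$. By (3.2),

$$(W_l,\phi_{k,Y})=\big(P(\vartheta W_l),(\chi_YH_k)^{(J+1)}\big)=\pm\big(P(\vartheta W_l),G_k\big)=\delta_{kl}.$$

For any symbol $S$ we have $(S,\phi_{k,Y})\to0$ as $Y\to\infty$. For travelling waves this follows by repeated integration by parts against $e^{-iv_k|y|^q}$, and for growing waves from the decay of $H_k$. The identity and the uniqueness now follow from (3.4).

For a Taylor index, $\phi_{j,Y}=P^t[Y^{-j-1}K_j(\cdot/Y)]=O(Y^{m-j-1})$. For a growing wave, $\phi_{k,Y}$ is smaller than any power of $Y$.

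For a travelling wave, write $\phi_{k,Y}=1_k[\mathcal A,\chi_Y]H_k$. Every term $y^a\partial^j$ of $\mathcal A$ has $a+(q-1)j\le m+(q-1)(J+1)$. At least one derivative falls on $\chi_Y$, where it contributes $Y^{-1}$ instead of $Y^{q-1}$. Thus (3.5) gives $\phi_{k,Y}=O(Y^{-\mu_k-1})$. The $L_2$ bounds follow in all three cases.

For (b), solve $\mathcal AH=\phi$ with $H=0$ to the left of the support of $\phi$. By Lagrange's identity, the Cauchy data of $H$ to the right of the support pair to zero with those of every $U\in\mathcal V$. The pairing is nondegenerate, so these data vanish. □

We now return to two variables. Let $\Phi\geq 0$ be smooth and even, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2^q$. The function

$$\psi(\xi)=\big(\Phi(2^{-q}\xi)-\Phi(\xi)\big)1_{\{\xi>0\}}$$

is supported in $[1,4^q]$ and has positive integral. For $r\ge1$ put

$$E_r^p[w](t,x)=\frac1{2\pi}\int\psi(\xi/r^q)\,\xi^{p/q}\,w(\xi^{1/q}t)\,e^{-ix\xi}\,d\xi,$$

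$$\psi_{j,r}(x)=\frac1{2\pi}\int\psi(\xi/r^q)(\xi/r^q)^{-j/q}e^{-ix\xi}\,d\xi,\qquad\theta_j=B+j\Big(1-\frac Bs\Big).$$

Note that $r\le\xi^{1/q}\le4r$ in these integrals, and that

$$s-\theta_j=(s-j)(1-B/s)>0. \tag{3.7}$$

Differentiation and Plancherel's formula give

$$\partial_tE^p_r[w]=E^{p+1}_r[w'],\qquad\mathscr L^*E^1_r[w]=E^{n+1}_r[P^tw],\qquad\|E_r^{n+1}[\phi]\|\le Cr^Q\|\phi\|. \tag{3.8}$$

Suppose that $w(y)=e^{-iv|y|^q}a(y/Z)$, where $v$ is real and $a$ ranges over a bounded subset of $C_c^\infty(-1,1)$. Then $E_r^p[w]$ is supported in $|t|<Z/r$. Its phase is linear in $\xi$, so integration by parts in $\xi/r^q$ gives, for every $N$,

$$|E_r^p[w]|\le C_N\,r^{p+q}\big(1+r^q\big|x+v|t|^q\big|\big)^{-N},\qquad\|E_r^p[w]\|_{L_1}\le Cr^{p-1}Z. \tag{3.9}$$

**Lemma 3.3.** *Let $\Theta$ satisfy* (2.2) *on $\mathcal T\times\mathbb R$, where $\mathcal T$ is $(-1,1)$ or $(-\infty,1)$. Uniformly in $\Theta$, the following hold.*

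(a) *$(\Theta,E_r^1[K_0])=\int\Theta(0,x)\psi_{0,r}(x)\,dx+O(r^{-s})$, and $(\Theta,E_r^1[K_j])=O(r^{-\theta_j})$.*

(b) *$(\Theta,E_r^1[H^{(J+1)}])=O(r^{-s})$ for each fixed $H\in C_c^\infty(-1,1)$.*

(c) *Let $Y$ be a power of two. Suppose that $Y\le r$, or that $\mathcal T=(-\infty,1)$ and $k$ is a wave on $y<0$. Then*

$$\big|\big(\Theta,E^1_r[H_{k,Y}^{(J+1)}]\big)\big|\le Cr^{-s}\sum_{Z=2,4,\dots,Y}Z^{\beta_k}.$$

*Proof.* (a) Expand $\Theta$ in $t$ to order $J$. By (3.9), the remainder contributes $O(r^{-s})$. By the moment property of $K_j$, the polynomial contributes $r^{-j}f^{(j)}(0)$, where

$$f(t)=\int\Theta(t,x)\psi_{j,r}(x)\,dx.$$

We have $[f]_s\le C$. Since all moments of $\psi_{j,r}$ vanish, Taylor's formula in $x$ gives $|f|\le Cr^{-B}$. Interpolation on an interval of length $r^{-B/s}$ yields $|f^{(j)}(0)|\le Cr^{-B+jB/s}$, which proves (a).

(b), (c) Let $f(t,x)$ be smooth, compactly supported in $t\in\mathcal T$ and rapidly decreasing in $x$. Then

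$$|(\Theta,\partial_t^{J+1}f)|\le C\|f\|_{L_1}^\sigma\|\partial_tf\|_{L_1}^{1-\sigma}. \tag{3.10}$$

To see this, move $J$ derivatives onto $\Theta$. Extend $\partial_t^J\Theta(\cdot,x)$ by constants outside $\mathcal T$ and mollify it at scale $\delta$. The left side is at most $C\delta^\sigma\|\partial_tf\|_{L_1}+C\delta^{\sigma-1}\|f\|_{L_1}$, and we optimize in $\delta$.

Since $E^1_r[w^{(J+1)}]=\partial_t^{J+1}E_r^{-J}[w]$, assertion (b) follows from (3.9) and (3.10).

For (c), write $H_{k,Y}$ as the sum of the functions $w=1_k(\chi_Z-\chi_{Z/2})H_k$. If $Z^{-\omega}w$ and $Z^{-\omega'}w'$ have the form required in (3.9), then the contribution of $w$ is at most

$$Cr^{-s}Z^{1+\sigma\omega+(1-\sigma)\omega'}.$$

For a Taylor index, $\omega=J-j$ and $\omega'=\omega-1$. For a travelling wave, $\omega$ is the order in (3.5) and $\omega'=\omega+q-1$. In both cases the exponent of $Z$ equals $\beta_k$. For a growing wave we may take $v=0$ and $\omega=\omega'=-2$. □

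## 4. The optimal rate of convergence

Thresholds $\theta_j$ have been defined for Taylor indices. For a growing wave put $\theta_k=s$. For a travelling wave put $\theta_k=B$, with one exception: **for the class $\mathcal U_0$, a travelling wave on $y<0$ has $\theta_k=s-\beta_k$.** This is the only place where the two classes differ.

For $B\le\theta<s$ define

$$\eta_k(\theta)=\frac{s-\theta}{\max(\beta_k,\,s-\theta)},\qquad\gamma_k(\theta)=\begin{cases}\alpha_k^+\,\eta_k(\theta),&\theta\ge\theta_k,\\ \infty,&\theta<\theta_k,\end{cases}$$

where $\alpha^+=\max(\alpha,0)$. Call $U\in\mathcal V$ a *profile* if $PU(0)=1$, and put

$$\gamma(\theta)=\min_{\text{profiles }U}\ \max_{k:\ \ell_k(U)\ne0}\gamma_k(\theta), \tag{4.1}$$

$$\Gamma=\max\Big\{\frac Qs,\ \sup_{B\le\theta<s}\frac{Q-\gamma(\theta)}\theta\Big\},\qquad\kappa=\frac1{1+\Gamma}. \tag{4.2}$$

Informally, a perturbation with spatial frequency $r^q$ and $\Theta(0,0)=r^{-\theta}$ has the shape of a profile near $t=0$. Its $k$th component persists up to $|t|=r^{\eta_k-1}$, and its $L_2$ norm is at best $r^{-\theta-Q+\gamma(\theta)}$.

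Only finitely many index sets occur in (4.1). Thus $\gamma$ is lower semicontinuous, and on each of finitely many intervals it is affine or infinite. In particular, the supremum in (4.2) is attained if it exceeds $Q/s$.

We call the problem *borderline* if some travelling wave has $\alpha_k=0$ or $\beta_k=0$, or if $(Q-\gamma(\theta))/\theta=\Gamma$ on an interval of positive length.

**Theorem 4.1.** *Let $\mathscr L$ have the form* (2.1) *and satisfy Condition A, and let $s>qb$. For each of the classes $\mathcal U$ and $\mathcal U_0$ there is a linear estimator with*

$$\sup_u\big(E|\hat\Theta_\varepsilon-\mathscr Lu(0,0)|^2\big)^{1/2}\le C\varepsilon^\kappa\log(1/\varepsilon),$$

*where $\kappa$ is given by* (4.2) *for that class. The logarithm can be omitted if the problem is not borderline.*

*Proof.* Put $h=\varepsilon^\kappa$, so that $\varepsilon=h^{1+\Gamma}$. Take $\zeta\in C_c^\infty(-A,A)$ equal to $1$ on $[-A',A']$, where $A'>\max|v|$. We construct a kernel $g$ and use $\zeta(x)g$ in (2.3). Up to a constant factor, Lemma 3.3 applies to $\zeta\Theta$ extended by zero in $x$. For $\mathcal U_0$ we also extend it by zero to $t\le-1$.

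*Step 1. Frequency blocks.* Let $r_0$ and $r_1$ be the smallest powers of two exceeding $h^{-1/s}$ and $h^{-1/B}$ respectively. Let $\check\Phi$ be the inverse Fourier transform of $\Phi$. Put

$$g=r_0^{1+q}K_0(r_0t)\check\Phi(r_0^qx)+2\operatorname{Re}\sum_{r_0\le r<r_1}E_r^1[w_r], \tag{4.3}$$

where $r$ runs over powers of two and the $w_r$ are chosen below. The definition of $\psi$ gives

$$r_0^q\check\Phi(r_0^qx)+2\operatorname{Re}\sum_{r_0\le r<r_1}\psi_{0,r}(x)=r_1^q\check\Phi(r_1^qx).$$

The integral of the right side against $\zeta\Theta(0,\cdot)$ is $\Theta(0,0)+O(r_1^{-B})=\Theta(0,0)+O(h)$.

The first term of (4.3) has time-smoothing error $O(r_0^{-s})=O(h)$. By homogeneity its noise is $O(\varepsilon r_0^Q)$, which is $O(h)$ because $\Gamma\ge Q/s$. It remains to bound the bias and noise of the blocks,

$$\mathsf b_r=\Big|(\zeta\Theta,E_r^1[w_r])-\int\zeta\Theta(0,x)\psi_{0,r}\,dx\Big|,\qquad\mathsf n_r=\varepsilon\|\mathscr L^*E_r^1[w_r]\|_{L_2(D)},$$

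and the commutator of $\mathscr L^*$ with $\zeta$.

*Step 2. A linear relation.* Fix $r$ and define $\theta\in[B,s)$ by $r^{-\theta}=h$. Let

$$I_\theta=\{k\in I:\gamma_k(\theta)\ge\gamma(\theta)\}.$$

By (4.1), every $U\in\mathcal V$ with $\ell_0(U)\ne0$ has $\ell_k(U)\neq0$ for some $k\in I_\theta$. Therefore $\ell_0=\sum_{k\in I_\theta}z_k\ell_k$ for some constants $z_k$. Lemma 3.2 gives $H\in C_c^\infty(-1,1)$ with

$$\phi_{0,1}-\sum_{k\in I_\theta}z_k\phi_{k,1}=\mathcal AH.$$

We fix one choice of $z_k$ and $H$ for each of the finitely many sets $I_\theta$.

Let $I'$ consist of the Taylor indices $j\in I_\theta$ with $\theta<\theta_j$, and let $I''=I_\theta\setminus I'$. For powers of two $Y_k\ge1$, put

$$w_r=K_0-H^{(J+1)}-\sum_{j\in I'}z_jK_j+\sum_{k\in I''}z_kH_{k,Y_k}^{(J+1)}.$$

By (3.6), $P^tw_r=\sum_{k\in I''}z_k\phi_{k,Y_k}$. By (3.8) and Lemma 3.2, an index $k\in I''$ contributes at most $C\varepsilon r^QY_k^{-\alpha_k}$ to $\mathsf n_r$. Lemma 3.3 gives

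$$\mathsf b_r\le C\Big(r^{-s}+\sum_{j\in I'}r^{-\theta_j}+r^{-s}\sum_{k\in I''}\ \sum_{Z=2,4,\dots,Y_k}Z^{\beta_k}\Big). \tag{4.4}$$

*Step 3. Choice of the distances.* Put $\Delta(\theta)=\theta\Gamma-Q+\gamma(\theta)\ge0$. When $\gamma(\theta)$ is finite,

$$\varepsilon r^{Q-\gamma(\theta)}=hr^{-\Delta(\theta)}.$$

Let $\mathcal N\subset[B,s]$ be a finite set containing $B$, $s$, the breakpoints of $\gamma$ and all thresholds lying in $[B,s]$. In the borderline case put $\delta=0$. Otherwise put $\delta=c_*\operatorname{dist}(\theta,\mathcal N)$, with $0<c_*\le1$ so small that

$$\eta_k(\theta)\ge\delta,\qquad\Delta(\theta)\ge(1+\alpha_k^+)\delta$$

for all $k$ and $\theta$. Such a $c_*$ exists because $\eta_k\ge c(s-\theta)$, and between consecutive points of $\mathcal N$ the function $\Delta$ is either infinite, or affine, nonnegative and not identically zero.

The first two terms of (4.4) are $O(hr^{-\delta})$. For $k\in I''$ there are four cases.

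1. *The wave $k$ is growing.* Take $Y_k=r$. The bias is $O(r^{-s})$ and the noise is $O(\varepsilon r^{-s})$.

2. *The wave $k$ is travelling and $\theta<\theta_k$.* Then the class is $\mathcal U_0$ and the wave lies on $y<0$. Take $Y_k=8r$. The function $E_r^{n+1}[\phi_{k,Y_k}]$ is supported in $t\le-1$, so it contributes no noise. If $\beta_k\ne0$, the bias is $O(r^{-\min(s,\theta_k)})=O(hr^{-\delta})$.

3. *$\theta\ge\theta_k$ and $\alpha_k\le0$.* Then $\gamma_k(\theta)=0$, and so $\gamma(\theta)=0$. Take $Y_k=1$. There is no bias, and the noise is $O(hr^{-\Delta})$.

4. *$\theta\ge\theta_k$ and $\alpha_k>0$.* Let $Y_k$ be the largest power of two not exceeding $r^{\eta_k-\delta}$, so that $1\le Y_k\le r$. Since $\gamma_k\ge\gamma$, the noise is $O(hr^{-\Delta+\alpha_k\delta})=O(hr^{-\delta})$. If $\beta_k<0$, the bias is $O(r^{-s})$. If $\beta_k>0$, it is $O(hr^{-\beta_k\delta})$, because $\beta_k\eta_k\le s-\theta$.

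If $\beta_k=0$ in case 2 or 4, the bias is $O(r^{-s}\log r)$. This occurs only in the borderline case, and its sum over $r\ge r_0$ is $O(h\log(1/\varepsilon))$. Apart from these terms we have shown that

$$\mathsf b_r+\mathsf n_r\le Chr^{-c\delta}.$$

*Step 4. Summation.* There are $O(\log(1/\varepsilon))$ blocks, which suffices in the borderline case. Otherwise note that, for $\theta_*\in\mathcal N$,

$$r^{-|\theta-\theta_*|}=\min\{hr^{\theta_*},(hr^{\theta_*})^{-1}\}.$$

Hence $\sum_rr^{-c\delta}$ is bounded by finitely many geometric series, uniformly in $h$.

Finally, $[\mathscr L^*,\zeta]$ is supported in $|x|\ge A'$. There $|x+v|t|^q|\ge c$ for $|t|\le1$, for every real root and also for $v=0$. Apply (3.9) to the dyadic pieces of $w_r$ and their derivatives, and use the rapid decrease of $\check\Phi$. This gives $\|[\mathscr L^*,\zeta]g\|_{L_2(D)}=O(1)$. Its contribution to (2.3) is $O(\varepsilon)=O(h)$. □

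**Theorem 4.2.** *Under the assumptions of Theorem* 4.1, *for each of the two classes,*

$$R_\varepsilon\ge c\,\varepsilon^\kappa\big(\log(1/\varepsilon)\big)^{-\kappa/2}.$$

*The logarithm can be omitted if no travelling wave has $\alpha_k=0$. In particular, $R_\varepsilon\asymp\varepsilon^\kappa$ unless the problem is borderline. The bounds remain valid if the source is known to vanish for $|t|\ge1/2$.*

*Proof.* If $\Gamma=Q/s$, take $\varphi$ as in Proposition 2.1 and put $u=cr^{-s-n}\varphi(rt,r^qx)$ with $r^{-s}=\varepsilon^\kappa$. Then $\mathscr Lu\in\Sigma$ because $B<s$, and $\|u\|\le Cr^{-s-Q}=C\varepsilon$. So (2.4) applies.

Otherwise choose $\theta$ attaining (4.2) and a profile $U$ attaining (4.1). Every index with $\ell_k(U)\ne0$ satisfies $\theta\ge\theta_k$. In particular, $U$ contains no growing wave. Let $F=PU$ have degree $d$. For large $r$ put

$$M=r^{(s-\theta)/(s-d)},\qquad Y_k=\begin{cases}\frac12r^{(s-\theta)/\beta_k},&\beta_k\ge s-\theta,\\ \infty,&\beta_k<s-\theta,\end{cases}$$

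with the convention $\chi_\infty=1$. By (3.7), $M=r^{\eta_d(\theta)}\le r^{1-B/s}$. We truncate the components of (3.4) separately:

$$U_r=\chi_MS+\sum_k\ell_k(U)\chi_{Y_k}W_k^\circ.$$

The functions $PW_k^\circ$ are supported in $[-1,1]$, where all the cutoffs equal $1$. Therefore

$$F_r:=PU_r=\chi_MF+[P,\chi_M]S+\sum_k\ell_k(U)[P,\chi_{Y_k}]W_k^\circ.$$

The $j$th derivative of the first two terms is $O(M^{d-j})$. For finite $Y_k$, the count used in Lemma 3.2 bounds the $j$th derivative of the $k$th commutator by

$$CY_k^{\mu_k+m-q+(q-1)j}=CY_k^{-\beta_k+(q-1)(j-s)}.$$

Interpolate between $j=J$ and $j=J+1$, and use $M^d=r^{\theta-s}M^s\le r^{\theta-B}$. This gives

$$F_r(0)=1,\qquad[F_r]_s\le Cr^{\theta-s},\qquad|F_r|\le Cr^{\theta-B}. \tag{4.5}$$

Also, $F_r$ vanishes for $|y|\ge r/2$.

Now define

$$u=c\,r^{-\theta-q}\operatorname{Re}\int\psi(\xi/r^q)\,\xi^{-n/q}\,U_r(\xi^{1/q}t)\,e^{ix\xi}\,d\xi. \tag{4.6}$$

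By (3.1), $\Theta=\mathscr Lu$ is given by the same integral with $F_r$ in place of $\xi^{-n/q}U_r$. From (4.5),

$$[\Theta(\cdot,x)]_s\le Cc,\qquad|\partial_x^l\Theta|\le C_l\,c\,r^{q(l-b)},\qquad\Theta(0,0)=c\,r^{-\theta}\int\psi.$$

Thus $\Theta\in\Sigma$ for small $c$, and $\Theta=0$ for $|t|\ge1/2$.

For the class $\mathcal U_0$, each wave of $U$ on $y<0$ has $\theta\ge s-\beta_k$, and hence $Y_k\le r/2$. So $u=0$ for $t\le-1/2$, as required.

Plancherel's formula gives, for $0<\rho\le1$,

$$\|u\|_{L_2(|t|<\rho)}\le Cr^{-\theta-Q}\|U_r\|_{L_2(|y|<4\rho r)}. \tag{4.7}$$

Take $\rho=1$. The term $\chi_MS$ has norm at most $CM^{\alpha_d^+}=Cr^{\gamma_d(\theta)}$. The $k$th wave has norm at most $Cr^{\gamma_k(\theta)}$, or $C\sqrt{\log r}$ if $\alpha_k=0$. Consequently

$$\|u\|\le Cr^{-\theta-Q+\gamma(\theta)}=Cr^{-\theta(1+\Gamma)},$$

with an additional factor $\sqrt{\log r}$ if some $\alpha_k=0$. Choose $r^{-\theta}=\varepsilon^\kappa$, or $r^{-\theta}=(\varepsilon/\sqrt{\log(1/\varepsilon)})^\kappa$ in the latter case, and apply (2.4). □

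The same construction shows when distant observations are indispensable. Let $R_\varepsilon(\rho)$ be the minimax risk when only the part $|t|<\rho$ of $D$ is observed.

**Theorem 4.3.** *Under the assumptions of Theorem* 4.1, *suppose that $\Gamma=(Q-\gamma(\theta))/\theta$ for some $\theta$ with $\gamma(\theta)>0$. Suppose also that, for some profile attaining* (4.1), *every index attaining the inner maximum is a travelling wave with $\beta_k<s-\theta$. Then*

$$R_\varepsilon(\rho_\varepsilon)/\varepsilon^\kappa\to\infty\quad\text{whenever }\rho_\varepsilon\to0.$$

*Proof.* Fix $N$ and use (4.6) with $r^{-\theta}=N\varepsilon^\kappa$. In the norm on the right of (4.7), the maximizing waves contribute $O((\rho_\varepsilon r)^{\gamma(\theta)})$. All other terms contribute $o(r^{\gamma(\theta)})$. The observed part of $u$ therefore has norm $o(\varepsilon)$. By (2.4), $\liminf R_\varepsilon(\rho_\varepsilon)/\varepsilon^\kappa\ge cN$, with $c$ independent of $N$. □

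A product kernel with bandwidths $(r^{-1},r^{-q})$ has error $O(r^{-B}+\varepsilon r^Q)$, and so achieves $\Gamma=Q/B$. There is a simple test for the optimality of this exponent.

**Corollary 4.1.** *Under the assumptions of Theorem* 4.1, *the class $\mathcal U$ has $\Gamma\le Q/B$. Equality holds if and only if $PU=1$ has a solution with $U(y)=O(|y|^{-1/2})$ as $|y|\to\infty$.*

*Proof.* The inequality is clear from (4.2), and equality means $\gamma(B)=0$. Since $\theta_j>B$ for $j\ge1$, this says that some solution of $PU=1$ has no growing wave and no travelling wave with $\mu_k>-1/2$. Such a solution is $O(|y|^{-1/2})$ by (3.4). Conversely, if $U=O(|y|^{-1/2})$, Lemma 3.2 gives $|\ell_k(U)|\le CY^{-\alpha_k}$ for all $Y$. Hence $\ell_k(U)=0$ whenever $\alpha_k>0$. □

**Remark 4.1.** For $\mathcal U$, the results hold on any smaller rectangle centred at the origin. The lower bounds follow by restriction. For the upper bound, dilate $D$ into the smaller rectangle; this changes only constants.

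## 5. Transport, mixed-type and weakly hyperbolic equations

We use the following observation for the three operators $P=\partial+iy$, $P=\partial^2-y$ and $P=\partial^2+y^2+i\lambda$:

$$\text{every }U\in\mathcal V\text{ without waves is a polynomial.} \tag{5.1}$$

Such a $U$ is a symbol. Its Fourier transform $\hat U(\tau)$ is therefore smooth for $\tau\ne0$ and decreases rapidly at infinity. Since $PU$ is a polynomial, for $\tau\neq0$ we have, respectively,

$$\hat U'=i\tau\hat U,\qquad\hat U'=i\tau^2\hat U,\qquad\hat U''+(\tau^2-i\lambda)\hat U=0.$$

The solutions of the first two equations have constant modulus. Those of the third are combinations of two travelling waves. No nonzero solution decreases rapidly on a half-line, so $\hat U$ is supported at the origin. This proves (5.1).

Note also that $\gamma_0=0$ and that $\gamma_j$ is nondecreasing in the Taylor index $j$.

**Example 5.1.** Let $\mathscr L=\partial_t+t\partial_x$ and $s>\max(1,2b)$. Then $q=2$, $m=1$, $Q=5/2$ and $P=\partial+iy$. Each half-line carries the wave $e^{-iy^2/2}$, with $\alpha=1/2$ and $\beta=1-s<0$. The left wave can always be removed by adding a homogeneous solution, so the two classes have the same exponent.

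By (5.1), a profile without waves is a polynomial with $U'(0)=1$. It has $\deg PU\ge2$, with equality for $U=y$. Hence $\gamma=\min(\frac12,\gamma_2)$, where we read $\gamma_2=\infty$ if $s\le2$.

For $\theta_2\le\theta<s$ we have $\gamma_2=\frac32(s-\theta)/(s-2)$. On this interval $(Q-\gamma_2)/\theta$ is increasing if $s<5$, constant if $s=5$ and decreasing if $s>5$. Thus

$$\Gamma=\begin{cases}\max\Big\{\dfrac1b,\ \dfrac5{2s}\Big\},&s\le5,\\[2ex] \max\Big\{\dfrac1b,\ \dfrac{s+3b}{2(bs+s-2b)}\Big\},&s\ge5.\end{cases} \tag{5.2}$$

The problem is not borderline if $s\neq5$ or if the first entry is strictly the larger. The latter holds when $s\ge3b$, and then

$$R_\varepsilon\asymp\varepsilon^{b/(b+1)}.$$

In this case Theorem 4.3 applies with $\theta=B$.

For first-order equations, exact homogeneity is not needed. The next theorem treats the generic way in which the coefficient condition of [2, Example 4.1] fails for the less smooth of two variables.

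**Theorem 5.1.** *Let $\mathscr L=a_1\partial_t+a_2\partial_x+a_0$ have real $C^\infty$ coefficients depending on $(t,x)$, with $a_1\ne0$, $a_2=0$ and $\partial_ta_2\ne0$ at the origin. Let $D$ be a sufficiently small rectangle centred at the origin. Assume that $s>\max(1,2b)$, and that $s\ne5$ or $s\ge3b$. Then $R_\varepsilon\asymp\varepsilon^\kappa$ for the class $\mathcal U$, with $\Gamma$ given by* (5.2). *If $s\ge3b$, no estimator based on neighbourhoods shrinking to the origin attains this rate.*

*Proof.* Let $f$ be the first integral of $a_1\partial_t+a_2\partial_x$ with $f(0,x)=x$. At the origin, $f_t=0$ and $f_{tt}\neq0$. The Morse lemma with a parameter gives local coordinates $\tau=\tau(t,x)$, $X=X(x)$ in which $\pm f=X-\tau^2/2$. The vector field is then a nonvanishing multiple of $\partial_\tau+\tau\partial_X$. If $w>0$ is a smooth local solution of $\mathscr Lw=0$, we obtain

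$$\mathscr L(w\tilde u)=\tilde w\,(\partial_\tau+\tau\partial_X)\tilde u$$

with $\tilde w$ smooth and nonvanishing.

We check that this change of variables and its inverse preserve (2.2) locally, up to constants. Smoothness in the first variable is preserved because $X$ depends on $x$ only.

For the second variable, multiply $\Theta$ by a cutoff and use the mixed-derivative theorem [11, §5.6.3]. It states that if $\Theta$ belongs to the Nikol'skii class $H_\infty^{(s,b)}(\mathbb R^2)$ and $\varkappa=1-j/s-l/b>0$, then $\partial_t^j\partial_x^l\Theta\in H_\infty^{(\varkappa s,\varkappa b)}$, with a corresponding norm bound. Write $b=J'+\sigma'$ with $0<\sigma'\le1$, and take $j+l=J'$. Since $s>b$, we have $\varkappa s>\sigma'$, and also $\varkappa b>\sigma'$ if $j\ge1$. Together with (2.2), this shows that $\Theta$ is bounded in the isotropic class $C^{J',\sigma'}$. That class is invariant under smooth changes of variables. Multiplication by smooth functions preserves all these bounds.

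The transformation also preserves $L_2$ norms up to constants. It therefore carries the kernels in (2.3), localized by Remark 4.1, and the perturbations in (2.4) from Example 5.1 to $\mathscr L$. The last assertion follows as in Theorem 4.3. □

**Example 5.2.** Let $\mathscr L=\partial_t^2+t\partial_x^2$, with the class $\mathcal U$ and $s>\frac32\max(1,b)$. Here $q=3/2$, $m=1$, $Q=13/4$, and $P=\partial^2-y$ is Airy's operator. On the right there is one growing wave, which can be removed by adding a homogeneous solution. On the left there are two travelling waves, with $\mu=-1/4$, $\alpha=1/4$ and $\beta=(3-2s)/4<0$.

By (5.1), a profile without waves has $\deg PU\ge3$, with equality for $U=y^2/2$. So $\gamma=\min(\frac14,\gamma_3)$, and the computation of Example 5.1 gives

$$\Gamma=\begin{cases}\max\Big\{\dfrac2b,\ \dfrac{13}{4s}\Big\},&s\le13,\\[2ex] \max\Big\{\dfrac2b,\ \dfrac{s+5b}{2(bs+2s-3b)}\Big\},&s\ge13.\end{cases}$$

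If $s\ge5b/3$, the first entry is strictly the larger. Then $R_\varepsilon\asymp\varepsilon^{b/(b+2)}$, and Theorem 4.3 applies with $\theta=B$.

**Example 5.3.** Let $\mathscr L=\partial_t^2-t^2\partial_x^2+\lambda\partial_x$ with $\lambda\ne0$. Reflecting $x$ if necessary, we take $\lambda>0$. Assume $s>\max\{1,2b,(1+\lambda)/2\}$. Then $q=m=2$, $Q=7/2$ and $P=\partial^2+y^2+i\lambda$. Each half-line carries a *strong* and a *weak* wave,

$$e^{-iy^2/2}|y|^{(\lambda-1)/2}\qquad\text{and}\qquad e^{iy^2/2}|y|^{-(\lambda+1)/2},$$

with $\alpha=\lambda/2$ and $\alpha=-\lambda/2$ respectively. Both have $\beta<0$.

A solution of $PW=0$ without strong waves vanishes. Indeed,

$$(\operatorname{Im}\bar WW')'=-\lambda|W|^2,$$

while $\bar WW'=O(|y|^{-\lambda})$ at both ends. Hence the two strong amplitudes are coordinates on the kernel of $P$, and $PU=1$ has a solution with only weak waves. For the class $\mathcal U$ it follows that $\gamma\equiv0$ and $\Gamma=7/(4b)$.

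For $\mathcal U_0$, both left waves have $\theta_k>s$ and are excluded. Let $U^{[j]}$, $j=0,1$, be the unique solution of $PU=y^j$ without left waves. Each of them has a strong wave on the right. Otherwise $U^{[j]}(y)-(-1)^jU^{[j]}(-y)$ would be a homogeneous solution without strong waves, and would vanish. Then $U^{[j]}$ would have no waves at all and would be a polynomial by (5.1). This is impossible, because $P$ raises degrees by two.

For $\theta<\theta_1$, the only profile with a finite value in (4.1) is $U^{[0]}$, so $\gamma=\lambda/2$. For $\theta\ge\theta_1$ we can use a profile $U^{[0]}+zU^{[1]}$ without strong waves. Since $\alpha_1<0$, this gives $\gamma=0$. As $\theta_1=2b+1-2b/s$, we obtain (1.3).

For $\partial_t^2+t^2\partial_x^2+\lambda\partial_x$ we have instead $P=\partial^2-y^2+i\lambda$, with one growing wave on each side and no travelling waves. A homogeneous solution that decays at both ends satisfies

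$$0=\operatorname{Re}(PW,\bar W)=-\|W'\|^2-\|yW\|^2,$$

and so vanishes. Both growing waves can thus be removed from a solution of $PU=1$. Hence $\Gamma=7/(4b)$ for both classes.

None of these four problems is borderline, so $R_\varepsilon\asymp\varepsilon^\kappa$ in each.

## 6. Concluding remarks

The results are consistent with [2], whose lower bounds exclude the points considered here. They show that the locality found there, and the independence of type and side conditions, can all fail when a coefficient vanishes on a single line.

The gain in (1.3) comes from the initial state and not from the support of the source, since Theorem 4.2 uses only sources that vanish for $|t|\ge1/2$. If the initial state is unknown, a weak incoming wave can cancel the strong outgoing wave emitted by the source. Knowing that the system starts at rest prevents this.

The gain can make the inverse problem easier than observing $\Theta$ itself in white noise, for which $\Gamma=1/(2s)+1/(2b)$ by [2]. For $\lambda=7$, $s=5$ and $b=1/10$, direct observation has $\Gamma=5.1$, whereas (1.3) gives $\Gamma=175/58<3.1$.

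Several questions remain open. The exact logarithmic factors in the borderline cases have not been determined, and the estimator uses the values of $s$ and $b$. Apart from Theorem 5.1, the operators are exactly quasi-homogeneous. In several space dimensions the phase in (3.9) is in general nonlinear in the frequency, so the bias estimate would require a different argument.
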